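# How Many Prior Solutions Does Composition Need? Tight Bounds for Many Primitive Tasks in Entropy-Regularized Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In entropy-regularized reinforcement learning (RL), the solution of a composite task equals a combination of prior solutions plus a corrective value function, which must be learned. We determine how many prior solutions are needed before this correction can be dropped. Consider all convex combinations of $M$ primitive tasks, with inverse temperature $\beta$, effective horizon $H$, action set $\mathcal A$ and target accuracy $\varepsilon$. The required number of solved tasks is

$$(M/k_*)^{\Theta(k_*)},\qquad k_*=\min\left\{\frac{\beta H^2}{\varepsilon},\ \frac{H^3\log|\mathcal A|}{\varepsilon^2}\right\},$$

whenever $M/k_*$ and $H/\varepsilon$ are large and $k_*\ge (H/\varepsilon)^{2+\delta}$ for a fixed $\delta>0$. The upper bound comes from an explicit averaging rule and does not depend on the number of states. The lower bound holds for every composition rule, even if the solved tasks have arbitrary rewards and are chosen adaptively. The same bounds hold for the number of potentials needed in reward shaping, and they include un-regularized RL as the case $\beta=\infty$.

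## Introduction

The appeal of task composition is that a few solved tasks may serve a much larger family of new ones. This is most valuable when there are many primitive tasks, since a grid over their mixtures grows exponentially with their number.

Adamczyk et al. (2023a, Theorem 10) gave an exact account of composition in entropy-regularized RL. If a new reward is a function $f$ of solved rewards, then its optimal value function is

$$\widetilde Q^*=f(\{Q^{(m)}\})+K^*. \tag{1}$$

The first term is available without further learning. The correction $K^*$ solves another soft Bellman equation, so finding it requires a model or transition data. It is natural to ask how far Equation (1) can be improved. Could more solved tasks, better chosen tasks, or a better rule for combining them make $K^*$ negligible?

We answer this question for mixtures of many primitives, up to a constant factor in the exponent. We first show that it suffices to solve every equal-weight mixture of about $k_*$ primitives, which is polynomially many tasks in $M$. Our main result is that the degree of this polynomial is optimal. We construct one environment in which every substantially smaller collection of solutions leaves some mixture undetermined.

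## Prior Work

Exact composition rules are known under restrictions on the dynamics and on where rewards may differ (Todorov 2009; van Niekerk et al. 2019; Nangue Tasse et al. 2020). For general mixtures, Haarnoja et al. (2018) showed that averaging soft value functions overestimates the solution, and Hunt et al. (2019) identified the exact correction. Adamczyk et al. (2023a,b) extended the correction and the bounds to other functions $f$. These works take the solved tasks as given.

Successor features (Barreto et al. 2017) can be used to build a library that covers all mixtures (Alegre et al. 2022). The closest quantitative bound comes from Maurey's sampling argument (Pisier 1981), which Wang (2026) uses to cover reward mixtures. That cover gives a library of size $M^{O(H^2\log(|\mathcal S||\mathcal A|)/\varepsilon^2)}$. We use the same sampling, but approximate values without approximating rewards, which removes the state space from the exponent. We know of no earlier published lower bound that determines this exponent.

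Our lower bound uses several existing ideas. Value functions constrain the dynamics only linearly, as in value equivalence (Grimm et al. 2020). We bound a dimension through polynomial degree, following the pattern matrix method (Sherstov 2011), and start from the DNF formulas of Sherstov (2022). Jayaram et al. (2026) use these formulas to prove near-optimal dimension bounds for embedding a maximum of inner products; theirs is the closest work in technique. The formulas have slightly sublinear degree. To avoid a corresponding loss in our exponent, we share their variables among random committees, an idea from secret sharing (Bogdanov et al. 2016).

## Preliminaries

Let $\mathcal S$ and $\mathcal A$ be finite, with $|\mathcal A|\ge2$. Let $p$ be the dynamics, $\gamma\in[1/2,1)$ the discount factor, and $H=1/(1-\gamma)$. The prior policy $\pi_0$ is uniform. The solution of the task with reward $r:\mathcal S\times\mathcal A\to\mathbb R$ satisfies

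$$Q[r](s,a)=r(s,a)+\gamma\,\mathbb E_{s'\sim p}V[r](s'),\qquad V[r](s)=\frac1\beta\log\mathbb E_{a\sim\pi_0}e^{\beta Q[r](s,a)}. \tag{2}$$

We allow $\beta=\infty$, where the second equation becomes a maximum. Write $V^\pi[r]$ for the discounted reward of a policy $\pi$, minus $1/\beta$ times its discounted Kullback–Leibler (KL) cost relative to $\pi_0$. Then $V[r]=\max_\pi V^\pi[r]$, so $V[r]$ is convex in $r$.

The primitive rewards $r^{(1)},\dots,r^{(M)}$ take values in $[0,1]$. A probability vector $w$ defines the **mixture** $r_w=\sum_m w_mr^{(m)}$, with solution $(Q_w,V_w,\pi_w)$.

**Definition (Composition Scheme).** A **scheme of size $N$** is a deterministic procedure that knows everything except $p$. It requests $N$ reward functions $r(s,a)$ in turn and receives each $Q[r]$ exactly. Requests need not be mixtures and may depend on earlier answers. The scheme is **$\varepsilon$-accurate** if it can then output, for every $w$, a function within $\varepsilon$ of $Q_w$ in supremum norm. It is **$\varepsilon$-optimal** if it can output, for every $w$, a possibly random policy whose expected soft value is within $\varepsilon$ of $V_w$ at every state.

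We require these guarantees for all finite state spaces, dynamics and primitives. Throughout,

$$\Lambda=\min\{\beta\varepsilon,\ H\log|\mathcal A|\},\qquad k_*=\Lambda H^2/\varepsilon^2 .$$

All proofs are given in the Appendix.

## Composition from a Library

We begin with a bound on the curvature of the soft value function that is independent of the state space.

**Lemma 1.** *For $\beta<\infty$ and each state $s$, the map $r\mapsto V[r](s)$ is smooth. Its second derivative in any direction $u$ is at most $\beta H^2\|u\|_\infty^2$.*

Mean-zero noise in the reward therefore has only a second-order effect on the expected value. This suggests replacing $w$ by a sparse random approximation.

**Theorem 2 (Composition by Averaging).** *Let $\hat w$ be the empirical distribution of $k$ independent draws from $w$, and set*

$$\varepsilon_k=\min\left\{\frac{\beta H^2}{k},\ \sqrt{\frac{2H^3\log|\mathcal A|}{k}}\right\}.$$

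*Then, at all states and actions,*

$$0\le \mathbb E\,Q_{\hat w}-Q_w\le\varepsilon_k,\qquad 0\le V_w-\mathbb E\,V^{\pi_{\hat w}}[r_w]\le\varepsilon_k .$$

There are $\binom{M+k-1}{k}$ possible values of $\hat w$, and one library of their solutions serves every $w$. The estimate $\mathbb E\,Q_{\hat w}$ is a Bernstein polynomial in $w$, whose weights do not involve $p$. Since $\mathbb E\,r_{\hat w}=r_w$, it is an instance of Equation (1) with $-\varepsilon_k\le K^*\le0$. The case $k=1$ is the rule of Haarnoja et al. (2018), while $k=\lceil2k_*\rceil$ gives error at most $\varepsilon$.

## Limits of Composition

Theorem 2 uses fixed tasks and a linear rule. We now show that removing both restrictions improves the exponent by at most a constant factor.

**Theorem 3 (Lower Bound).** *For every $\delta>0$ there are $c,C>0$ with the following property. Suppose that*

$$\varepsilon\le cH,\qquad \Lambda\ge(H/\varepsilon)^\delta,\qquad M\ge Ck_*. \tag{3}$$

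*Then there are dynamics $p$ and $M$ primitives such that, for any $N\le(M/k_*)^{ck_*}$ reward functions, there exist a mixture $w$ and dynamics $p^+,p^-$ for which:*

1. *each of the $N$ tasks has exactly the same solution under $p$, $p^+$ and $p^-$;*
2. *the functions $Q_w$ under $p^+$ and $p^-$ differ by at least $8\varepsilon$ in supremum norm;*
3. *every policy loses at least $3\varepsilon$ on $r_w$, at some state, under $p^+$ or $p^-$.*

The $N$ tasks are chosen after $p$, so the theorem covers adaptive requests. In Equation (1), the term $f(\{Q^{(m)}\})$ is the same under $p^+$ and $p^-$. Hence $\|K^*\|_\infty\ge4\varepsilon$ under one of them, whatever $f$ is used.

**Corollary 4 (Library Size).** *Under conditions (3), the smallest size $N$ of an $\varepsilon$-accurate scheme satisfies*

$$(M/k_*)^{ck_*}<N\le(M/k_*)^{6k_*}.$$

*The same holds for $\varepsilon$-optimal schemes.*

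The condition on $\Lambda$ holds, for some fixed $\delta$ and all large $H$, when $\beta$ is fixed and $\varepsilon=H^\theta$ with $0<\theta<1$. For $\beta=\infty$, it holds whenever $\varepsilon$ is at least an inverse polynomial in $H$.

**Remark 5.** Theorem 3 remains true if each requested task has its own discount factor, temperature and prior policy. A request may also ask for the action-value function of a fixed stationary policy. It therefore covers successor features, with each feature counted as one request.

**Remark 6.** Randomization does not help if solutions carry even very small errors. Suppose requested rewards lie in $[0,1]$ and answers may be perturbed adversarially by $\tau=H(M/k_*)^{-ck_*}$. Under (3), every randomized scheme of size at most $(M/k_*)^{ck_*}$ fails with probability at least $1/3$ in some environment.

### The Hard Environment

An agent can choose among about $e^\Lambda$ outcomes within $H$ steps, at an entropic cost of about $\varepsilon$. Its value can therefore imitate a maximum of $e^\Lambda$ linear functions of $w$. We construct such a maximum that is hard to approximate by polynomials of degree much less than $k_*$. In the next two lemmas, $b$ will be of order $\Lambda$ and $g$ of order $H^2/\varepsilon^2$.

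**Lemma 7.** *For every $\eta>0$ there is an integer $W\ge1$ such that the following holds for all large integers $g$ and all $b_0\ge g^{2\eta}$. There are an integer $b\in[b_0/2,b_0]$, a signed measure $\Psi$ on $\{\pm1\}^{b\times g}$ with $\|\Psi\|_1\le1$, and a set $\mathcal C$ of fewer than $2^{2Wb}$ matrices in $\{0,\pm1\}^{b\times g}$, each with exactly $W$ nonzero entries per row, such that:*

1. *$\sum_z\Psi(z)P(z)=0$ for every polynomial $P$ of degree at most $bg/6144$;*
2. *$\Psi$ is supported on a disjoint union $Z_0\cup Z_1$, with $\Psi(Z_1)>1/3$;*
3. *$\max_{\sigma\in\mathcal C}\langle\sigma,z\rangle$ equals $Wb$ on $Z_1$ and is at most $(W-1/512)b$ on $Z_0$.*

Each $\sigma$ reads only a fraction $W/g$ of the entries, so sampling one entry of $z$ at a time would give a gap of order $1/g$. Sampling a noisy copy of an entire row raises the gap to order $1/\sqrt g$.

**Lemma 8.** *In the setting of Lemma 7, put $\Delta=1/(512W\sqrt g)$. There are constants $C_1,c_1>0$, depending only on $W$, such that the following holds for large $g$ and $n=C_1bg$. There are a finite set $\Omega$, a family $\mathcal R$ of at most $2^{2Wb}$ functions $\Omega\to[-1,1]$, and a function $\varphi:\Omega^n\to\mathbb R$ such that, under the uniform distribution,*

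$$\mathbb E|\varphi|\le2,\qquad \mathbb E\varphi^2\le e^n,\qquad \mathbb E[\varphi G]\ge\frac\Delta8,\qquad\text{where } G(\omega)=\max_{\rho\in\mathcal R}\frac1n\sum_{j=1}^n\rho(\omega_j).$$

*Moreover, $\varphi$ is orthogonal to every function of at most $c_1n$ coordinates.*

Finally, we realize many copies of $G$ as value functions of mixtures in one environment.

**Lemma 9.** *For suitable $c,C$ and under conditions (3), there is an environment with $M$ primitives, a set $X$ of states, and start states $s_I$ with associated mixtures $w_I$, as follows. No transition enters a start state, and every action at $s_I$ leads to the same distribution $p_I$ on $X$. For every subspace $U\subseteq\mathbb R^X$ that contains the constants and has dimension at most $(M/k_*)^{ck_*}+1$, some $I$ satisfies*

$$\min_{u\in U}\ \mathbb E_{x\sim p_I}\big|V_{w_I}(x)-u(x)\big|\ge8\varepsilon. \tag{4}$$

## Reward Shaping

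Shaping with a potential $\Phi$ preserves the optimal policy and changes the optimal value to $V_w-\Phi$ (Ng et al. 1999; Adamczyk et al. 2023a, Theorem 5). One may therefore hope to store a few potentials whose linear combinations leave little value to be learned for any mixture. The next result gives the number needed, even when the dynamics are known.

**Corollary 10 (Reward Shaping).** *Assume (3). In every environment, some space of potentials of dimension at most $(M/k_*)^{6k_*}$ contains, for each $w$, a potential with $\|V_w-\Phi\|_\infty\le\varepsilon$. In the environment of Lemma 9, every space of dimension at most $(M/k_*)^{ck_*}$ is at distance at least $8\varepsilon$ from some $V_w$.*

## Discussion

The corrective value function can be traded for prior solutions, and Corollary 4 gives the cost of that trade. With the other parameters fixed, the cost is polynomial in the number of primitives. When $M$ is a large constant multiple of $k_*$, it is $2^{\Theta(M)}$.

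The result also quantifies how entropy regularization helps composition. Without regularization, the exponent is of order $H^3\log|\mathcal A|/\varepsilon^2$. Regularization lowers it to $\beta H^2/\varepsilon$ once $\beta<H\log|\mathcal A|/\varepsilon$. Little randomness is needed to force either cost, since the hard environment is deterministic after its first transition.

## Limitations and Future Work

The lower bound is a worst-case statement. It uses a very large state space, and we have not optimized its constants. We do not determine the exponent outside conditions (3), in particular when $\beta\varepsilon$ is bounded and $M$ is large.

Our schemes request rewards of the form $r(s,a)$. We make no claim about requests that depend on the next state, or about randomized schemes that receive infinitely precise solutions. Finally, the lower bound applies to any family of compositions that contains the mixtures, whereas the upper bound uses linearity. It would be useful to know which nonlinear families admit polynomial libraries.

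## Appendix: Proofs

### Proof of Lemma 1

Let $\pi$ be the optimal policy and $P^\pi$ its state transition matrix. The Jacobian of the fixed-point equation for $V$ is $\mathrm{Id}-\gamma P^\pi$, which is invertible. Smoothness follows from the implicit function theorem.

Take $\|u\|_\infty\le1$ and let dots denote derivatives in direction $u$. Equation (2) gives

$$\dot Q=u+\gamma\,\mathbb E_p\dot V,\qquad \dot V=\mathbb E_\pi\dot Q,\qquad \ddot V=\gamma P^\pi\ddot V+\beta\big(\mathbb E_\pi\dot Q^2-\dot V^2\big).$$

Since $u=(1-\gamma)Hu$, Jensen's inequality gives $\dot Q^2\le(1-\gamma)H^2+\gamma\,\mathbb E_p\dot V^2$. Hence $Y=\ddot V+\beta\dot V^2$ satisfies

$$Y\le(1-\gamma)\beta H^2+\gamma P^\pi Y.$$

Taking the maximum over states yields $\ddot V\le Y\le\beta H^2$. ∎

### Proof of Theorem 2

Fix $s$, and let $d^\pi$ be the unnormalized discounted state-action occupancy of $\pi$ from $s$. If $m_1,\dots,m_k$ are the draws, put $u_j=(r^{(m_j)}-r_w)/k$. These are independent and have mean zero. They satisfy $\|u_j\|_\infty\le1/k$ and $r_{\hat w}=r_w+\sum_ju_j$. By optimality and convexity, at $s$,

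$$\mathbb E\,V^{\pi_{\hat w}}[r_w]\le V_w\le\mathbb E\,V_{\hat w}=\mathbb E\,V^{\pi_{\hat w}}[r_w]+\Gamma,\qquad \Gamma=\mathbb E\Big\langle d^{\pi_{\hat w}},\sum_ju_j\Big\rangle .$$

It suffices to show $\Gamma\le\varepsilon_k$, since the claim for $Q$ then follows from Equation (2).

For finite $\beta$, the equations for $\dot V$ show that $d^{\pi_{\hat w}}=\nabla V[r_{\hat w}](s)$. The reward $r_{\hat w}-u_j$ is independent of $u_j$, so Lemma 1 gives

$$\Gamma=\sum_j\mathbb E\big\langle\nabla V[r_{\hat w}](s)-\nabla V[r_{\hat w}-u_j](s),\,u_j\big\rangle\le\frac{\beta H^2}{k}.$$

This is the leave-one-out stability argument of Bousquet and Elisseeff (2002).

For arbitrary $\beta$, let $V'$ be the optimal value at an auxiliary inverse temperature $\beta'<\infty$. The KL cost of each step is at most $\log|\mathcal A|$, so

$$\Gamma\le\mathbb E\,V'\Big[\sum_ju_j\Big](s)+\frac{H\log|\mathcal A|}{\beta'}\le\frac{\beta'H^2}{2k}+\frac{H\log|\mathcal A|}{\beta'}.$$

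For the last inequality, start from $V'[0]=0$ and add the $u_j$ one at a time. Each first-order term has mean zero, and Lemma 1 bounds each remainder by $\beta'H^2/(2k^2)$. Optimizing $\beta'$ completes the proof. ∎

### Proof of Lemma 7

We use the following published result.

**Theorem (Sherstov 2022, Theorem 1.1).** *For each constant $\delta'>0$ and each $J$, there is a function $F:\{0,1\}^J\to\{0,1\}$, computed by a DNF formula of width $O(1)$, such that every real polynomial approximating $F$ pointwise within $1/3$ has degree $\Omega(J^{1-\delta'})$. The implied constants depend only on $\delta'$.*

Choose $\delta'$ with $(1+\eta)(1-\delta')>1$, let $W$ be the width bound, and put $J=\lceil g^{1+\eta}\rceil$. For large $g$, the degree exceeds $128g$. Linear programming duality gives $\psi:\{0,1\}^J\to\mathbb R$ with

$$\sum_\xi|\psi(\xi)|=1,\qquad \sum_\xi\psi(\xi)F(\xi)>\tfrac13,$$

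which is orthogonal to every function of fewer than $128g$ variables.

**Codes.** Put $\alpha=1/32$. For every $\ell$ there are at least $2^{\ell/2}$ subsets of $\{\pm1\}^\ell$, which we call *classes*, with two properties:

- (a) In a uniformly random word from a class, any set of at most $\alpha\ell$ coordinates is uniformly distributed.
- (b) Words from different classes differ in more than $\alpha\ell$ coordinates.

This is the Gilbert–Varshamov argument. A Hamming ball of radius $\alpha\ell$ has at most $2^{\ell/4}$ points. A maximal linear code with minimum distance greater than $\alpha\ell$ has covering radius at most $\alpha\ell$, so it has at least $2^{3\ell/4}$ words. Its dual has at most $2^{\ell/4}$ words, and every coset of the dual satisfies (a). Choose cosets greedily subject to (b). Each excludes at most $2^{\ell/2}$ points, so we obtain at least $2^{\ell/2}$ of them.

**Committees.** Put $q=\lceil64\log_2J\rceil$, $t=\lfloor b_0/q\rfloor$ and $b=qt$. For large $g$, we have $t\ge\max\{q,12J/g\}$ and $b\ge b_0/2$.

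Divide the $b$ rows into $q$ bands of $t$ rows. A *cell* is one column of one band. Each of the $J$ variables will *occupy* one cell in every band. We require:

- (c) Every cell is occupied by at most $t/2$ variables.
- (d) For every set $B$ of at most $\alpha qg/6$ cells, fewer than $128g$ variables occupy more than $\alpha q$ cells of $B$.

Choose the occupied cells independently and uniformly. A sum $Y$ of independent indicators satisfies the Chernoff bound $\Pr(Y\ge y)\le2^{-y}$ for $y\ge6\,\mathbb EY$. Thus (c) fails with probability at most $qg2^{-t/2}<1/2$.

For fixed $B$, a given variable occupies more than $\alpha q$ of its cells with probability at most $2^{-\alpha q}$. Since $J\le2^{q/64}$, property (d) fails with probability at most

$$2^{qg}\big(J2^{-q/32}\big)^{128g}\le2^{-qg}<\tfrac12 .$$

Fix a choice satisfying both properties.

**Encoding.** Label two classes of length $q$ by $0$ and $1$. Given $\xi\in\{0,1\}^J$, generate $z$ in two stages, using independent draws.

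1. For each variable $j$, draw a word from the class labelled $\xi_j$. Deposit its $i$-th bit in the cell that $j$ occupies in band $i$.
2. By (c), the possible bit strings deposited in a cell can be assigned distinct classes of length $t$. Fill each cell with a random word from the class assigned to its string.

Let $\nu_\xi$ be the law of $z$, and put $\Psi=\sum_\xi\psi(\xi)\nu_\xi$.

**Claim 1.** Take a multilinear monomial of degree at most $\alpha^2bg/6=bg/6144$. Let $B$ be the set of cells in which it uses more than $\alpha t$ entries. Then $|B|\le\alpha qg/6$.

If the monomial uses an entry in a cell outside $B$, its expectation given the first stage is zero by (a). Otherwise, that conditional expectation depends only on the bits deposited in $B$. By (a) and (d), the joint law of those bits depends on fewer than $128g$ coordinates of $\xi$. In both cases, the expectation under $\nu_\xi$ is orthogonal to $\psi$.

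**Claims 2 and 3.** For each term of the DNF, choose a set $T$ with exactly $W$ cells in each band, including all cells occupied by the term's variables. For every $\xi$ satisfying the term and every $z\in\operatorname{supp}\nu_\xi$, place in $\mathcal C$ the matrix equal to $z$ on $T$ and zero elsewhere. Then

$$|\mathcal C|\le(2J+1)^W2^{Wb}<2^{2Wb}.$$

Let $Z_i$ be the union of the supports of $\nu_\xi$ over $F(\xi)=i$. The maximum on $Z_1$ is $Wb$ by construction.

Now let $z'\in\operatorname{supp}\nu_{\xi'}$ with $F(\xi')=0$, and let $\sigma\in\mathcal C$ arise from a term and a pair $(\xi,z)$. The inputs $\xi$ and $\xi'$ differ on some variable of that term. By (b), more than $\alpha q$ cells of $T$ receive different strings. By (b) again, $z$ and $z'$ differ in more than $\alpha t$ entries of each such cell. Therefore

$$\langle\sigma,z'\rangle\le Wb-2\alpha^2b=(W-1/512)b.$$

In particular, $Z_0$ and $Z_1$ are disjoint, and $\Psi(Z_1)=\sum_\xi\psi(\xi)F(\xi)>1/3$. ∎

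### Proof of Lemma 8

Let $\Omega=\{1,\dots,b\}\times\{\pm1\}^g$. Define

$$\lambda_z(i,y)=\prod_{l=1}^g\Big(1+\frac{z_{il}y_l}{\sqrt g}\Big),\qquad \rho_\sigma(i,y)=\frac1W\sum_{l=1}^g\sigma_{il}y_l .$$

Each $\lambda_z$ is a probability density with respect to the uniform distribution. Also $|\rho_\sigma|\le1$, and

$$\mathbb E\lambda_z^2=(1+1/g)^g\le e,\qquad \mathbb E[\lambda_z\rho_\sigma]=\frac{\langle\sigma,z\rangle}{Wb\sqrt g}.$$

Let $\mathcal R$ consist of the functions $\rho_\sigma$ for $\sigma\in\mathcal C$, together with the constant $g^{-1/2}-\Delta$. For $z\in Z_0\cup Z_1$, Lemma 7 gives

$$\max_{\rho\in\mathcal R}\mathbb E[\lambda_z\rho]=g^{-1/2}-\Delta+\Delta\,\mathbf 1_{Z_1}(z). \tag{5}$$

By Jensen's inequality and Hoeffding's maximal inequality, $\mathbb E[\lambda_z^{\otimes n}G]$ exceeds (5) by an amount in $[0,\sqrt{2\log|\mathcal R|/n}]$. With $C_1=4\cdot6144^2W^3$, this amount is at most $\Delta/12$.

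Put $\varphi_0=\sum_z\Psi(z)\lambda_z^{\otimes n}$. Since $\Psi$ has total mass zero and $\|\Psi\|_1\le1$,

$$\mathbb E|\varphi_0|\le1,\qquad \mathbb E\varphi_0^2\le e^n,\qquad \mathbb E[\varphi_0G]\ge\frac\Delta3-\frac\Delta{12}=\frac\Delta4. \tag{6}$$

It remains to remove the part of $\varphi_0$ that depends on few coordinates. Put $D=\lfloor c_1n\rfloor$ and $D_0=bg/6144$. The conditional expectation of $\varphi_0$ given any $D$ coordinates is $\sum_z\Psi(z)\lambda_z^{\otimes D}$.

Fix the $D$ row indices and expand this function in Fourier characters of the $gD$ signs. The coefficient of a character of order $j$ is $g^{-j/2}$ times the $\Psi$-integral of a monomial of degree at most $j$. It vanishes for $j\le D_0$, and otherwise has absolute value at most $g^{-j/2}$. The squared norm of the conditional expectation is therefore at most

$$\sum_{j>D_0}\binom{gD}{j}g^{-j}\le\sum_{j>D_0}\frac{D^j}{j!}\le2^{-D_0}e^{2D}.$$

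Let $\Pi$ be the orthogonal projection onto the span of all functions of at most $D$ coordinates. In the Hoeffding decomposition of $\varphi_0$, every component of order at most $D$ appears in one of these conditional expectations. Hence

$$\|\Pi\varphi_0\|_2^2\le\binom nD e^{2D}2^{-D_0}\le(e^3/c_1)^{c_1n}\,2^{-D_0}.$$

The ratio $D_0/n$ depends only on $W$. We can thus choose $c_1\in(0,1)$ so that the right side is at most $2^{-D_0/2}$. For large $g$, this gives $\|\Pi\varphi_0\|_2\le\Delta/8$. By (6) and $|G|\le1$, the function $\varphi=\varphi_0-\Pi\varphi_0$ has all the required properties. ∎

### Proof of Lemma 9

**Parameters.** Apply Lemmas 7 and 8 with

$$\eta=\frac\delta8,\qquad g=\left\lfloor\Big(\frac{H}{512\cdot10^4\,W\varepsilon}\Big)^2\right\rfloor,\qquad b_0=\frac{\Lambda}{4W}.$$

If $c$ is small, then $g$ is large and $g^{2\eta}\le(H/\varepsilon)^{\delta/2}\le b_0$. We obtain

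$$H\Delta\ge10^4\varepsilon,\qquad \log(2|\mathcal R|)\le\Lambda,\qquad n=\Theta(k_*). \tag{7}$$

All implied constants in this proof depend only on $\delta$.

**Mixtures.** Form $n$ disjoint groups of $L=\lfloor M/n\rfloor$ primitive indices, and consider sets with one index from each group. Let $\mathcal I$ be a maximal family of such sets whose pairwise intersections have size at most $D=\lfloor c_1n\rfloor$. A given set shares more than $D$ indices with at most $2^nL^{n-D-1}$ sets, so

$$|\mathcal I|\ge2^{-n}L^{c_1n}.$$

Put $N_0=(M/k_*)^{ck_*}$ and $R=(32/\Delta)^2e^n$. We have $R=e^{O(n)}$ and $L=\Theta(M/k_*)$. Taking $C$ large and $c$ small therefore ensures

$$|\mathcal I|>4R^2(N_0+1)^3. \tag{8}$$

Let $w_I$ be uniform on $I\in\mathcal I$. On $X=\Omega^M$, define $G_I(x)=G(x_I)$ and $\varphi_I(x)=\varphi(x_I)$. Unmarked expectations over $X$ are uniform. The functions $\varphi_I$ are pairwise orthogonal, because for $I'\ne I$ the conditional expectation of $\varphi_{I'}$ given $x_I$ depends on at most $D$ coordinates.

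**Environment.** Make each $x\in X$ the root of a complete $|\mathcal A|$-ary tree of depth $h=\lceil\log|\mathcal R|/\log|\mathcal A|\rceil$. Actions select children, and leaves are absorbing. By (7), $h\le H+1$, so $\gamma^h\ge1/8$.

Label the leaves of each tree by elements of $\mathcal R$, as evenly as possible. Each label then occupies at least a fraction $1/(2|\mathcal R|)$ of the leaves. At a leaf labelled $\rho$ in tree $x$, set

$$r^{(m)}=\frac{1+\rho(x_m)}2$$

for every action. All other primitive rewards are zero. Add the start states $s_I$, with $p_I(x)$ proportional to $1+|\varphi_I(x)|$.

Put $H'=\gamma^hH/2\ge H/16$. The largest discounted reward from $x$ under $w_I$ is $H'(1+G_I(x))$. It is attained by moving to a uniformly random leaf with a fixed maximizing label and then following $\pi_0$. By the chain rule, this policy has total KL cost at most $\log(2|\mathcal R|)\le\beta\varepsilon$. Discounting only reduces that cost. Hence

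$$\big|V_{w_I}(x)-H'(1+G_I(x))\big|\le\varepsilon. \tag{9}$$

**Dimension bound.** Let $U$ have dimension $d\le N_0+1$. We claim that some $I$ satisfies

$$\mathbb E\big[(1+|\varphi_I|)\,|G_I-u|\big]\ge\Delta/16\qquad\text{for all }u\in U. \tag{10}$$

Suppose instead that each $I$ has a function $u_I\in U$ violating (10). Then $\mathbb E|u_I|\le2$.

By Auerbach's lemma, $U$ has a basis $e_1,\dots,e_d$ with $\mathbb E|e_i|=1$ in which every $u\in U$ has coefficients of absolute value at most $\mathbb E|u|$. Thus $|u_I|\le2\sum_i|e_i|$. Let $X_0$ be the set where $\sum_i|e_i|\le dR$. Its complement has probability at most $1/R$, and

$$\mathbb E[u_I^2\mathbf 1_{X_0}]\le2dR\,\mathbb E|u_I|\le4dR.$$

By Lemma 8 and the Cauchy–Schwarz inequality,

$$\mathbb E[\varphi_Iu_I\mathbf 1_{X_0}]\ge\mathbb E[\varphi_IG_I]-\sqrt{e^n/R}-\mathbb E\big[|\varphi_I|\,|G_I-u_I|\big]\ge\frac\Delta8-\frac\Delta{32}-\frac\Delta{16}=\frac\Delta{32}.$$

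The projection of each $\varphi_I$ onto $\{u\mathbf 1_{X_0}:u\in U\}$ therefore has squared norm at least $(\Delta/32)^2/(4dR)$. This space has dimension at most $d$, and the $\varphi_I$ are orthogonal with squared norms at most $e^n$. By Bessel's inequality, the squared norms of the projections sum to at most $de^n$. It follows that $|\mathcal I|\le4d^2R^2$, contradicting (8). This proves (10).

Finally, $\mathbb E(1+|\varphi_I|)\le3$ and $U$ contains the constants. Equations (7), (9) and (10) give, for every $u\in U$,

$$\mathbb E_{p_I}|V_{w_I}-u|\ge\frac{H'\Delta}{48}-\varepsilon\ge8\varepsilon .\qquad∎$$

### Proof of Theorem 3 and Remark 5

Use the environment of Lemma 9. Let $U$ be spanned by the constants and the restrictions to $X$ of the $N$ requested state-value functions. Choose $I$ satisfying (4), and put $w=w_I$. By the duality of $L^1(p_I)$ and $L^\infty(p_I)$, there is $\chi:X\to[-1,1]$ with

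$$\mathbb E_{p_I}[\chi u]=0\quad\text{for all }u\in U,\qquad \mathbb E_{p_I}[\chi V_w]\ge8\varepsilon .$$

Since $1\in U$, both $(1+\chi)p_I$ and $(1-\chi)p_I$ are probability distributions.

Partition $\mathcal A$ into $\mathcal A_1$ and $\mathcal A_2$, each containing at least a third of the actions. Define $p^\pm$ by changing only the transitions from $s_I$. Actions in $\mathcal A_1$ lead to $(1\pm\chi)p_I$, and actions in $\mathcal A_2$ lead to $(1\mp\chi)p_I$.

No transition enters $s_I$, so values at all other states are unchanged. At $s_I$, each requested action value is unchanged because $\chi$ annihilates $U$. This proves claim 1. The argument uses only that an action value is a reward plus a multiple of an expected next-state value, so it also applies to the requests in Remark 5.

For $r_w$, the action values at $s_I$ take two values $Q_{\rm hi}$ and $Q_{\rm lo}$, where

$$Q_{\rm hi}-Q_{\rm lo}=2\gamma\,\mathbb E_{p_I}[\chi V_w]\ge8\varepsilon .$$

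Passing from $p^+$ to $p^-$ exchanges them, which proves claim 2.

For small $c$ we have $\beta\varepsilon\ge\Lambda\ge\log3$. Hence, in both environments,

$$V_w(s_I)\ge Q_{\rm hi}-(\log3)/\beta\ge Q_{\rm hi}-\varepsilon.$$

Any policy, including a random or history-dependent one, chooses a low-valued first action with probability at least $1/2$ in one of the two environments. KL costs are nonnegative, so its value there is at most $Q_{\rm hi}-4\varepsilon$. This proves claim 3. ∎

### Proof of Corollaries 4 and 10

Run a scheme of size at most $(M/k_*)^{ck_*}$ under $p$, and apply Theorem 3 to its requests. By induction on the requests, it receives the same answers and produces the same outputs under $p^+$ and $p^-$. By claims 2 and 3, it is neither $\varepsilon$-accurate nor $\varepsilon$-optimal.

For the upper bound, use Theorem 2 with $k=\lceil2k_*\rceil\le3k_*$. We may assume $C\ge3$, so that

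$$\binom{M+k-1}{k}\le\Big(\frac{2eM}{k}\Big)^k\le\Big(\frac{eM}{k_*}\Big)^{3k_*}\le\Big(\frac M{k_*}\Big)^{6k_*}.$$

For Corollary 10, the potentials $\Phi=\mathbb E\,V_{\hat w}$ lie in the span of this library, and the proof of Theorem 2 gives $0\le\Phi-V_w\le\varepsilon$. For the lower bound, restrict the potentials to $X$, adjoin the constants, and apply (4). ∎

### Proof of Remark 6

For each $I$, define $p_I^\pm$ as in the proof of Theorem 3, using $\chi_I=\varphi_I/(1+|\varphi_I|)$. These are valid dynamics because $\mathbb E\varphi_I=0$. By (7), (9) and Lemma 8,

$$\mathbb E_{p_I}[\chi_IV_{w_I}]\ge\tfrac13\big(H'\Delta/8-2\varepsilon\big)\ge8\varepsilon .$$

Thus no single output succeeds under both $p_I^+$ and $p_I^-$.

Answer each request with its solution under $p$ whenever that is within $\tau$ of the true solution, and answer exactly otherwise. For a reward $r$ in $[0,1]$, the solutions under $p$ and $p_I^\pm$ differ by at most $|\mathbb E[\varphi_IV[r]]|$. Since $0\le V[r]\le H$, Bessel's inequality shows that this exceeds $\tau=H/N_0$ for at most $e^nN_0^2$ sets $I$.

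Fix the scheme's random seed and consider its requests under $p$. Together they single out at most $e^nN_0^3\le|\mathcal I|/3$ sets, by (8). For every other $I$, the scheme receives the same answers under $p_I^+$ and $p_I^-$, and fails under one of them. It therefore fails with probability at least $1/3$ for a uniformly random set and sign. Averaging over seeds gives a fixed environment with that failure probability. ∎
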